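\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\fb}{a^{\circ}}

\begin{document}

\title{Online LLM Selection with Load-Dependent Latency:\\ Exact Value, Optimal Regret, and a $3/4$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
An inference service must choose a large language model (LLM) in each time slot while respecting a budget and a latency service-level agreement (SLA). Existing regret bounds for this problem assume that a model's chance of meeting the deadline does not change with the load. We remove this assumption. Accuracy and cost remain stochastic, latency may vary arbitrarily, and one known fallback model is affordable and meets the SLA with some margin. We identify the exact reward, up to lower-order terms, that can be guaranteed on each collection of workloads when their order is unknown, the SLA must hold at all times, and spending is paced. An efficient bandit algorithm attains this value without any latency forecast. With $K$ models and $T$ rounds its regret is $\widetilde O(K^{2/5}T^{3/5})$, and we prove a matching lower bound. If the fallback is never late, the algorithm earns at least $3/4$ of the gain over the fallback achieved by the best static mixture in hindsight, however strict the SLA is. Earlier ratios for adversarial constraints tend to zero as the SLA tightens. The constant $3/4$ is optimal for every learner that has sublinear regret and violation under constant latency, even if it knows all future demand.
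\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{E}{dge}--cloud inference services host several LLMs that differ in accuracy, price and speed. Huang, Liu and Xu~\cite{huang} model the choice among them as a bandit problem with time-varying demand, a hard budget, and an SLA requiring a fraction $\alpha$ of the tasks to meet a deadline. They motivate the problem by congestion: a model that is fast enough in a quiet slot can be too slow in a busy one. In their formal model, however, demand only rescales the outcomes, and each model meets the deadline with the same probability at every load. Allowing that probability to vary raises three questions.

The first is what can be achieved. When a constraint varies arbitrarily, no learner can match the best static mixture in hindsight~\cite{mty}. Algorithms designed for both stochastic and adversarial constraints guarantee a fraction $\rho/(1+\rho)$ of the optimum, where $\rho$ is the margin of a safe action~\cite{castiglioni,bernasconi}. An SLA has $\rho\le1-\alpha$, so for a $99\%$ SLA this fraction is below $1\%$. The dependence on $\rho$ is unavoidable when rewards are adversarial too. But congestion slows a model down without changing its answers, which leaves room for a much stronger guarantee.

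The second question is how fast one can learn. The service sees the latency only of the model it selected, under conditions that may not recur. The known methods that attain refined benchmarks for varying constraints~\cite{mty,response,opportunistic,marinov} observe the outcomes of all actions.

The third question is which forecasts help. A forecast of total demand tells the service how quickly to spend its money. It is less clear whether totals, load histograms or latency profiles help it to meet the SLA.

We answer these questions for one SLA and any number of budgets. Our algorithm, PAIR (Price-Affine Interpolating Rules), keeps a virtual price for missed deadlines and learns a rule that maps this price to a mixture of models. The main structural fact is that rules with $O(N)$ simple pieces approximate the best possible rule to within $\widetilde O(1/N^2)$ per task, for any number of models and with no regularity assumption on latency. The contributions are as follows.
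\begin{itemize}
\item We define the \emph{worst-order value} $W$ of a workload. PAIR earns $W-\widetilde O(K^{2/5}T^{3/5})$ and violates the SLA by $\widetilde O(\sqrt T)$ on every interval (Theorem~\ref{thm:upper}).
\item We show that $W$ is the right value for every workload. A learner that keeps the SLA at all times and paces its spending cannot guarantee more than $W+o(T)$, even if it knows everything except the order of the rounds (Theorem~\ref{thm:value}).
\item We prove that the rate $K^{2/5}T^{3/5}$ is optimal up to logarithms (Theorem~\ref{thm:lower}).
\item We determine the optimal competitive ratio against the benchmark of~\cite{huang}, among learners with sublinear regret and violation under constant latency. It is $3/4$ when the fallback is never late, and we give it in closed form for every other margin (Theorem~\ref{thm:ratio}).
\end{itemize}

\section{Related Work}

\textbf{Model Selection under Time-Varying Demand.}
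Bandits with knapsacks~\cite{bwk} and their extension to convex constraints~\cite{agrawal} admit $\widetilde O(\sqrt T)$ regret in stationary environments. Lyu and Cheung~\cite{lyu} scale the outcomes by an arbitrary demand sequence and use predictions of its total. Huang, Liu and Xu~\cite{huang} add covering constraints and state bounds of order $T^{3/4}$ plus a forecast term. In both papers the per-task means are constant. ParetoBandit~\cite{pareto} treats non-stationary LLM serving empirically.

\textbf{Bandits with Adversarial Constraints.}
Adversarial bandits with knapsacks lose a logarithmic factor in reward~\cite{immorlica}, and the ratio $\rho/(1+\rho)$ for general constraints appears in~\cite{castiglioni,bernasconi}. The guarantees of Fikioris and Tardos~\cite{fikioris} and Stradi et al.~\cite{stradi} improve when the constraints are nearly stationary. These papers also allow rewards to vary, and some use stronger benchmarks than ours. Under arbitrary latency, none of their bounds gives a ratio that stays positive as $\alpha\to1$ and $T\to\infty$.

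\textbf{Attainable Benchmarks.}
The closest work is that of Mannor, Tsitsiklis and Yu~\cite{mty}. With full information, they attain the convex envelope of the hindsight optimum, viewed as a function of the average environment. For one constraint they show that no larger function of this average is attainable. Bernstein and Shimkin~\cite{response} attain the envelope efficiently, and opportunistic methods~\cite{opportunistic,marinov} restrict it to the environments that occur. Our benchmark depends on the whole empirical distribution and is at least as large as these envelopes. It is implicit in the calibrated strategy of~\cite{mty}, which groups rounds by a forecast of the environment. That strategy needs full information and a forecast grid whose size is exponential in $K$. To our knowledge, the optimal rate, the converse for each empirical distribution, and the constant ratio are new.

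\textbf{Techniques.}
We use virtual queues~\cite{neely}, specialists~\cite{freund}, bandits with expert advice~\cite{auer}, and implicit exploration~\cite{neu}. Ordering groups of rounds by their price, as in Theorem~\ref{thm:value}, follows the tightness proof of~\cite{mty}. Lemma~\ref{lem:dual} is analogous to duality in information design~\cite{dworczak}, and the monotone structure behind Lemma~\ref{lem:pieces} resembles that of optimal pooling~\cite{rayo}.

\section{System Model}
There are $T\ge2$ rounds and a pool $\mathcal A$ of $K\le T$ models. Before round $t$, the environment fixes a load $q_t\in[0,1]$, in units of the peak load, and an on-time probability $z_t(a)\in[0,1]$ for each model. It may use the entire past to do so. Thus $z_t$ can depend on the load, on a backlog, or on other tenants' traffic. The learner selects one model $a_t$ without seeing $q_t$ or $z_t$. Let $Q=\sum_tq_t$.

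\textbf{Model Performance and Cost.}
The learner then observes $q_t$, a per-task reward $r_t$, per-task costs $c_t^{(1)},\dots,c_t^{(d)}$ with $d\ge1$, and the fraction $y_t$ of tasks served on time. All lie in $[0,1]$. Given the past, $q_t$, $z_t$ and $a_t=a$, their means are $r(a)$, $c^{(i)}(a)$ and $z_t(a)$. The functions $r$ and $c^{(i)}$ are fixed and unknown. We extend functions on $\mathcal A$ linearly to mixtures, and identify a model with its point mass. The pool contains a null model whose outcomes are all zero.

\textbf{Constraints.}
Resource $i$ has a hard budget $B_i$. Once a budget has been exceeded, only the null model may be selected. (Discarding the crossing round, as in~\cite{huang}, changes our bounds by at most one.) The SLA asks that a fraction $\alpha$ of the load be served on time, and we write $g_t(a)=z_t(a)-\alpha$ for the SLA slack.

The learner is given an upper forecast $\widehat Q\ge Q$, which fixes the per-task allowances $b_i=B_i/\widehat Q\le1$. The set of affordable mixtures is
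\[
\U=\{u\in\Delta_{\mathcal A}:\ c^{(i)}(u)\le b_i\text{ for all }i\}.
\]

\textbf{Fallback Model.}
The learner knows a model $\fb$ and a number $\rho\in(0,1]$ such that
\begin{equation}\label{eq:fallback}
g_t(\fb)\ge\rho\quad\text{for all }t,\qquad c^{(i)}(\fb)\le b_i-\rho\quad\text{for all }i.
\end{equation}
A small model is the natural candidate. In the pool used in~\cite{huang}, the smallest model is both the fastest and the cheapest.

\section{Bandit Formulation with Load-Dependent Latency}

\textbf{Objective.}
The learner maximizes $\Rew=\sum_tq_tr_t$. Benchmarks are evaluated on the sequence $(q_t,z_t)_{t\le T}$ that actually occurs.

\textbf{Benchmark.}
A vector $x\in\mathbb R_+^T$ describes a fractional group of rounds. The best static mixture for this group earns
\[
F(x)=\max\Big\{\sum_tx_tq_t\,r(u):\ u\in\U,\ \sum_tx_tq_t\,g_t(u)\ge0\Big\}.
\]
The program is feasible by~\eqref{eq:fallback}. Put $\OPT=F(\mathbf1)$. For constant latency and $\widehat Q=Q$, this is the benchmark of~\cite{huang}. The \emph{worst-order value} is
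\begin{equation}\label{eq:W}
W=\inf\Big\{\sum_{k=1}^nF(x^k):\ n\ge1,\ x^k\ge0,\ \sum_{k=1}^nx^k=\mathbf1\Big\}.
\end{equation}
In words, an adversary splits the rounds into groups, and each group is served by its own best feasible mixture. Clearly $W\le\OPT$, with equality under constant latency. Mixing in the fallback shows that using $\widehat Q$ in place of $Q$ lowers either benchmark by at most $(\widehat Q-Q)/\rho$.

For example, let $\alpha=0.8$ and let the budget be ample. Suppose the fallback has accuracy $0.54$ and is never late. A larger model has accuracy $0.84$, is never late off-peak, and misses $40\%$ of the deadlines at peak. If half the load arrives at peak, then $\OPT=0.84Q$. Separating peak from off-peak rounds gives $W\le0.765Q$, and Theorem~\ref{thm:ratio} shows that equality holds.

We need a dual description of $W$. For a price $\lambda\ge0$, let
\[
\Lag_t(u,\lambda)=q_t\big(r(u)+\lambda g_t(u)\big).
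\]
Call $\phi\in\mathbb R^T$ \emph{securable} if for every $\lambda\ge0$ there is $u_\lambda\in\U$ with $\Lag_t(u_\lambda,\lambda)\ge\phi_t$ for all $t$. Taking $\lambda=0$ shows that a securable vector has $\phi_t\le q_t$.

\begin{lemma}\label{lem:dual}
$W=\max\{\sum_t\phi_t:\ \phi\text{ is securable}\}$.
\end{lemma}
\begin{proof}
Linear programming duality gives
\begin{equation}\label{eq:lp}
F(x)=\min_{\lambda\ge0}\max_{u\in\U}\sum_tx_t\Lag_t(u,\lambda).
\end{equation}
If $\phi$ is securable, then $F(x)\ge\phi^\top x$ for all $x\ge0$, and so $W\ge\phi^\top\mathbf1$.

Conversely, define $\overline F(x)$ by~\eqref{eq:W} with $x$ in place of $\mathbf1$. This function is finite, subadditive and positively homogeneous on $\mathbb R^T_+$. It therefore has a subgradient $\phi$ at the interior point $\mathbf1$. By homogeneity, $\phi^\top\mathbf1=W$ and $\phi^\top x\le\overline F(x)\le F(x)$ for all $x\ge0$. For each $\lambda\ge0$, \eqref{eq:lp} now gives
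\[
\min_{x\in\Delta_T}\max_{u\in\U}\sum_tx_t\big(\Lag_t(u,\lambda)-\phi_t\big)\ge0 .
\]
The minimax theorem provides the required $u_\lambda$.
\end{proof}

\textbf{Constraint Violation Metric.}
The realized slacks are
\[
X_t^{(0)}=q_t(y_t-\alpha),\qquad X_t^{(i)}=q_t(b_i-c_t^{(i)})\quad(1\le i\le d).
\]
The SLA deficit on an interval $I$ is $[-\sum_{t\in I}X^{(0)}_t]_+$. Let $V^{\rm end}$ be the deficit on $[1,T]$, $V^{\rm pre}$ the largest deficit on a prefix, and $V^{\rm all}$ the largest deficit on any interval. Then $V^{\rm end}\le V^{\rm pre}\le V^{\rm all}$. A service that must honor its SLA even if demand stops early has to control $V^{\rm pre}$. Pacing is measured by
\[
V^{\rm bud}=\max_{i\ge1}\max_I\Big[-\sum_{t\in I}X_t^{(i)}\Big]_+ .
\]

\section{Algorithm Design}
PAIR is a primal--dual method. Its primal learner competes with rules that react to the current SLA price, as the mixtures $u_\lambda$ in Lemma~\ref{lem:dual} do.

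\subsection{Virtual Prices}
Set $\eta=1/(\rho\sqrt T)$ and $J=\lceil\sqrt T\rceil$. We keep queues $Z_t\in\mathbb R_+^{d+1}$ with $Z_1=0$ and $Z_{t+1}=[Z_t-X_t]_+$. The \emph{price level} is $j_t=\lfloor Z_t^{(0)}\rfloor+1$, and the realized Lagrangian payoff is
\[
L_t=q_tr_t+\eta j_tX_t^{(0)}+\eta\sum_{i=1}^dZ_t^{(i)}X_t^{(i)}.
\]
A round is \emph{regular} if $\|Z_t\|_1<\sqrt T$. In other rounds we select the fallback. In a regular round $j_t\le J$ and $|L_t|\le3/\rho$, so the loss $f_t=\frac12-\frac\rho6L_t$ lies in $[0,1]$.

\subsection{Price-Affine Rules}
For levels $m<n$ and mixtures $u,u'$, define
\begin{equation}\label{eq:interp}
\Pi_{m,n}[u,u'](j)=\frac{m(n-j)}{j(n-m)}\,u+\frac{n(j-m)}{j(n-m)}\,u',\qquad m\le j\le n,
\end{equation}
and set $\Pi_{m,m}[u,u'](m)=u$. The two coefficients sum to one. This interpolation makes the product of price and mixture affine in the price. Latency enters $\Lag_t$ only through this product, so it contributes no interpolation error.

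A \emph{rule with $P$ pieces} is a map $v:\{1,\dots,J\}\to\U$ whose domain splits into at most $P$ intervals on each of which $j\mapsto j\,v(j)$ is affine. On such an interval $[m,n]$ we have $v=\Pi_{m,n}[v(m),v(n)]$. The value of a rule is
\[
\val(v)=\sum_{t=1}^T\min\Big\{q_t,\ \min_{1\le j\le J}\Lag_t\big(v(j),\eta j\big)\Big\}.
\]

\subsection{Algorithm Description}
A \emph{specialist} is a tuple $e=(m,n,a,a')$ with $1\le m\le n\le J$ and $a,a'\in\mathcal A$. It is awake in regular rounds with $j_t\in[m,n]$, and then recommends $\xi_{e,t}=\Pi_{m,n}[a,a'](j_t)$. The set $\mathcal E$ of specialists has at most $J^2K^2$ elements, so a round of Algorithm~\ref{alg} takes $O(K^2T+d)$ operations.

\begin{algorithm}[htb]
\caption{PAIR with learning rate $\gamma\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize} $Z_1=0$ and $w_e=1/|\mathcal E|$ for all $e\in\mathcal E$.
\For{$t=1,\dots,T$, until a budget has been exceeded}
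\If{$\|Z_t\|_1\ge\sqrt T$}
\State Select $a_t=\fb$ and observe the outcome.
\Else
\State Let $\pi_t$ be the distribution proportional to $w$ on the awake specialists.
\State Draw $a_t$ from $p_t=\sum_e\pi_t(e)\xi_{e,t}$ and observe the outcome.
\State Set $\hat f_t(a)=f_t\mathbf1\{a_t=a\}/(p_t(a)+\gamma)$.
\State Set $M_t=-\gamma^{-1}\ln\sum_e\pi_t(e)\exp(-\gamma\hat f_t(\xi_{e,t}))$.
\State For each awake $e$, multiply $w_e$ by $\exp\big(\gamma(M_t-\hat f_t(\xi_{e,t}))\big)$.
\EndIf
\State Update $Z_{t+1}=[Z_t-X_t]_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
Fix $\delta\in(0,1)$ and put $\iota=\ln(2dKT/\delta)$. Constants hidden by $O(\cdot)$ are absolute. Let $\tau\le T$ be the last round executed by Algorithm~\ref{alg}. We begin with three lemmas. The first is the structural step: the map $\lambda\mapsto u_\lambda$ may be arbitrarily irregular, yet a rule with few pieces does almost as well.

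\begin{lemma}[Second-Order Approximation]\label{lem:pieces}
For every integer $N\ge1$, there is a rule $v$ with $6N$ pieces and
\[
\val(v)\ge W-\frac{Q\ln J}{N^2}.
\]
\end{lemma}
\begin{proof}
Take a securable $\phi$ with $\sum_t\phi_t=W$. Write $u^j=u_{\eta j}$ and $h_j=r(u^j)\in[0,1]$.

Let $m<n$, $j\in[m,n]$, $\theta=(j-m)/(n-m)$ and $u=\Pi_{m,n}[u^m,u^n](j)$. Since $ju=(1-\theta)mu^m+\theta nu^n$, we have the identity
\[
\Lag_t(u,\eta j)=(1-\theta)\Lag_t(u^m,\eta m)+\theta\Lag_t(u^n,\eta n)+q_t\frac{\theta(n-j)}{j}(h_n-h_m).
\]
Moreover $0\le\theta(n-j)/j\le(j-m)/j\le\ln(n/m)$. Therefore
\begin{equation}\label{eq:error}
\Lag_t(u,\eta j)\ge\phi_t-q_t\,[h_m-h_n]_+\ln(n/m),
\end{equation}
and this also holds when $m=n$. In particular, interpolating towards a mixture of higher reward costs nothing.

Call $j$ a \emph{record} if $h_j\ge h_{j'}$ for all $j'\in(j,J]$. The level $J$ is a record, and $h$ is nonincreasing along the records. Give record $j$ the label
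\[
\big(\lfloor Nh_j\rfloor,\ \lfloor N\ln j/\ln J\rfloor\big).
\]
Both coordinates are monotone along the records and lie in $\{0,\dots,N\}$. Hence there are at most $2N+1$ labels, and records sharing a label are consecutive among the records.

For each label, let $m$ and $n$ be its first and last record, and set $v=\Pi_{m,n}[u^m,u^n]$ on $[m,n]$. The error in~\eqref{eq:error} is at most $q_t\ln J/N^2$.

Each maximal interval not yet covered has the form $[m',m-1]$, where $m$ is the first record of some label, and contains no record. A maximizer of $h$ on $[m',J]$ is a record and so is at least $m$. Since $m$ is a record, $h_{m'}\le h_m$. On $[m',m-1]$, let $v$ be the restriction of $\Pi_{m',m}[u^{m'},u^m]$. Here the error in~\eqref{eq:error} is zero.

The rule takes values in the convex set $\U$ and has at most $2(2N+1)\le6N$ pieces. Using $\phi_t\le q_t$ and summing over $t$ proves the claim.
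\end{proof}

Let $\bar f_t(a)$ be the conditional mean of $f_t$ given the past, $q_t$, $z_t$ and $a_t=a$. Let $\mathcal R$ be the set of regular rounds up to $\tau$.

\begin{lemma}[Regret against Rules]\label{lem:regret}
With probability at least $1-\delta/2$, for every $P\ge1$ and every rule $v$ with $P$ pieces,
\[
\sum_{t\in\mathcal R}\big(f_t-\bar f_t(v(j_t))\big)\le O\big(P\iota/\gamma+\gamma KT\big).
\]
\end{lemma}
\begin{proof}
The update preserves the total weight, so $w_e\le1$ throughout. Thus each specialist satisfies
\begin{equation}\label{eq:spec}
\sum_{t:\,e\text{ awake}}\big(M_t-\hat f_t(\xi_{e,t})\big)\le\frac{\ln|\mathcal E|}{\gamma}.
\end{equation}
The inequalities $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with Jensen's inequality, give
\begin{equation}\label{eq:mix}
M_t\ge\hat f_t(p_t)-\frac\gamma2\sum_ap_t(a)\hat f_t(a)^2\ge f_t-\frac{3\gamma}2\sum_a\hat f_t(a).
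\end{equation}
The last step uses $\hat f_t(p_t)=f_t-\gamma\sum_a\hat f_t(a)$ and $p_t(a)\hat f_t(a)\le1$.

Next we use the argument of~\cite{neu}. For a predictable $\xi_t\in[0,1]^{\mathcal A}$ and $a=a_t$,
\[
\gamma\hat f_t(\xi_t)\le\frac{\gamma\xi_t(a)f_t}{p_t(a)+\gamma\xi_t(a)f_t}\le\ln\Big(1+\frac{\gamma\xi_t(a)f_t}{p_t(a)}\Big).
\]
So the conditional mean of $\exp(\gamma\hat f_t(\xi_t))$ is at most $\exp(\gamma\bar f_t(\xi_t))$. By Markov's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:ix}
\sum_{t\in\mathcal R}\big(\hat f_t(\xi_t)-\bar f_t(\xi_t)\big)\le\frac{\ln(1/\delta')}\gamma .
\end{equation}
Take $\delta'=\delta/(2|\mathcal E|+2)$. Apply~\eqref{eq:ix} to each specialist, with $\xi_t=0$ when it sleeps, and to $\xi_t=\mathbf1$.

On a piece $[m,n]$, the mixture $v(j_t)$ is the average of the recommendations of the specialists $(m,n,a,a')$, with the fixed weights $v(m)_a\,v(n)_{a'}$. Average~\eqref{eq:spec} and~\eqref{eq:ix} with these weights and sum over the pieces. This gives
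\[
\sum_{t\in\mathcal R}\big(M_t-\bar f_t(v(j_t))\big)\le O(P\iota/\gamma).
\]
The choice $\xi_t=\mathbf1$ gives $\gamma\sum_{t\in\mathcal R}\sum_a\hat f_t(a)\le\gamma KT+O(\iota)$. Now apply~\eqref{eq:mix}.
\end{proof}

\begin{lemma}[Reward and Constraint Satisfaction]\label{lem:master}
With probability at least $1-\delta$, PAIR has $V^{\rm bud}=O(\sqrt{T\iota})$ and $V^{\rm all}=O(\sqrt{T\iota}/\rho)$, and every rule $v$ with $P$ pieces satisfies
\[
\Rew\ge\val(v)-O\Big(\frac\iota\rho\Big(\frac P\gamma+\gamma KT+d\sqrt T\Big)\Big).
\]
\end{lemma}
\begin{proof}
\emph{Queues.} By the Azuma--Hoeffding inequality and a union bound, the following holds with probability at least $1-\delta/4$. On every interval within $[1,\tau]$ and for every $i\ge0$, the sum of the $X_t^{(i)}$ is within $O(\sqrt{T\iota})$ of the sum of their conditional means.

While $Z_t^{(i)}\ge\sqrt T$, the fallback is selected, the conditional mean of $X_t^{(i)}$ is nonnegative, and the update of this queue is not truncated. Starting from the last time the queue was below $\sqrt T$, we obtain
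\[
Z_t^{(i)}\le\bar Z:=\sqrt T+1+O(\sqrt{T\iota})\qquad(t\le\tau+1).
\]
The recursion also gives $-\sum_{t=s}^{s'}X_t^{(i)}\le Z^{(i)}_{s'+1}\le\bar Z$ for $s'\le\tau$. This bounds $V^{\rm bud}$ and all SLA deficits up to $\tau$.

\emph{Halting.} If budget $i$ is exceeded in round $\tau$, then
\[
b_iQ\le B_i<\sum_{t\le\tau}q_tc_t^{(i)}\le b_i\sum_{t\le\tau}q_t+\bar Z .
\]
Since $b_i\ge\rho$, the load after $\tau$ is at most $\bar Z/\rho$. Those rounds therefore add at most $\bar Z/\rho$ to $V^{\rm all}$ and to $\val(v)$.

\emph{Reward.} Summing $\|Z_{t+1}\|_2^2\le\|Z_t\|_2^2-2Z_t^\top X_t+d+1$ gives $\sum_{t\le\tau}Z_t^\top X_t\le(d+1)T/2$. Since $|j_t-Z_t^{(0)}|\le1$,
\begin{equation}\label{eq:drift}
\Rew\ge\sum_{t\le\tau}L_t-\frac{(d+3)\sqrt T}{2\rho}.
\end{equation}
In a regular round, $v(j_t)$ is affordable, so its mean payoff is at least $\Lag_t(v(j_t),\eta j_t)$. Lemma~\ref{lem:regret} yields
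\[
\sum_{t\in\mathcal R}L_t\ge\sum_{t\in\mathcal R}\Lag_t(v(j_t),\eta j_t)-O\big((P\iota/\gamma+\gamma KT)/\rho\big).
\]
In any other round up to $\tau$, \eqref{eq:fallback} shows that the conditional mean of $L_t$ is at least $q_t\eta\rho\|Z_t\|_1\ge q_t$. Apply the Azuma--Hoeffding inequality to those of these rounds that satisfy the predictable condition $\|Z_t\|_\infty\le\bar Z$. The increments are $O(d\sqrt\iota/\rho)$, so with probability at least $1-\delta/4$ the total deviation is $O(d\iota\sqrt T/\rho)$. On the event of the first step, the condition excludes no round. Substituting both bounds in~\eqref{eq:drift} completes the proof.
\end{proof}

\begin{theorem}[Regret Bound under Load-Dependent Latency]\label{thm:upper}
Run PAIR with $\gamma=K^{-3/5}T^{-2/5}$. With probability at least $1-\delta$,
\[
W-\Rew\le O\Big(\frac\iota\rho\big(K^{2/5}T^{3/5}+d\sqrt T\big)\Big),\qquad
V^{\rm all}=O\Big(\frac{\sqrt{T\iota}}\rho\Big),\qquad V^{\rm bud}=O(\sqrt{T\iota}).
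\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:master} to the rule of Lemma~\ref{lem:pieces} with $N=\lceil(T/K)^{1/5}\rceil$. The rule may depend on the realized sequence, because Lemma~\ref{lem:master} holds for all rules at once. Each of $N/\gamma$, $\gamma KT$ and $T/N^2$ is at most $2K^{2/5}T^{3/5}$.
\end{proof}

The next theorem shows that $W$ cannot be raised on any workload.

\begin{theorem}[Optimality of the Benchmark]\label{thm:value}
Fix $r$, $c$ and any $T$ pairs $(q_t,z_t)$ satisfying~\eqref{eq:fallback}. Consider a learner that knows all these data but not the order in which the pairs arrive. Suppose $\E V^{\rm pre}\le E$ and $\E V^{\rm bud}\le E$ for every order. Then for every integer $N\ge1$ there is an order on which
\[
\E\,\Rew\le W+\frac{2T}N+\frac{3N}\rho\big(E+8\sqrt{T\ln K}\big).
\]
For fixed $K$ and $\rho$ and $E=o(T)$, a suitable $N$ makes the right side $W+o(T)$.
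\end{theorem}
\begin{proof}
\emph{Reduction to few groups.} Take a decomposition in~\eqref{eq:W} of value at most $W+T/N$. Let $\omega_k=F(x^k)/\sum_tx^k_tq_t$ be the per-task value of group $k$, with $\omega_k=0$ if the group has no load. Merge the groups that share the same $\lfloor N\omega_k\rfloor$. A mixture feasible for a merged group of positive load is feasible for one of its parts of positive load. The merged per-task value is thus at most the largest value among the parts. After renaming, we have at most $N+1$ groups with $\sum_kF(x^k)\le W+2T/N$.

\emph{Prices.} Duality gives multipliers $\lambda_k\ge0$ and $\mu_k\in\mathbb R^d_+$ such that the numbers
\[
D_t^k(a)=q_t\Big(r(a)+\lambda_kg_t(a)+\sum_i\mu_{k,i}\big(b_i-c^{(i)}(a)\big)-\omega_k\Big)
\]
satisfy $\sum_tx_t^kD_t^k(a)\le0$ for every $a$. For a group with no load we take zero multipliers. The choice $a=\fb$ gives $\lambda_k+\|\mu_k\|_1\le1/\rho$, so $|D^k_t(a)|\le2/\rho$. Number the groups so that $\lambda_1\ge\lambda_2\ge\cdots$.

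\emph{A random order.} Independently place each pair $t$ in the set $G_k$ with probability $x^k_t$. Present $G_1,G_2,\dots$ in turn, each in uniformly random order. Given the sets, when $n$ pairs of $G_k$ remain they form a uniform $n$-subset of $G_k$. The next pair is uniform in that subset and conditionally independent of the learner's choice.

Hoeffding's moment bound also holds for sampling without replacement~\cite{hoeffding}. It implies that the expected maximum of $K$ centered averages of $n$ samples, each sample with range $R$, is at most $R\sqrt{\ln K/(2n)}$. Hence
\[
\E\sum_{t\in G_k}D_t^k(a_t)\le\E\max_a\sum_{t\in G_k}D_t^k(a)+\sum_{n=1}^T\frac4\rho\sqrt{\frac{\ln K}{2n}},
\]
where $a_t$ is the model selected for pair $t$. The sum inside the maximum has nonpositive mean and consists of $T$ independent terms of range at most $2/\rho$. The first term is therefore at most $(2/\rho)\sqrt{(T\ln K)/2}$, and the whole right side is at most $8\sqrt{T\ln K}/\rho$.

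Let $S_k^{(i)}=\sum_{t\in G_k}X_t^{(i)}$. Since $\E\sum_{t\in G_k}q_t\omega_k=F(x^k)$, summing over the groups gives
\[
\E\,\Rew\le\sum_kF(x^k)+\frac{8(N+1)\sqrt{T\ln K}}\rho-\E\sum_k\lambda_kS_k^{(0)}-\E\sum_k\sum_{i\ge1}\mu_{k,i}S_k^{(i)}.
\]
The prices $\lambda_k$ decrease, so summation by parts gives $-\sum_k\lambda_kS_k^{(0)}\le\lambda_1V^{\rm pre}\le V^{\rm pre}/\rho$. Each $G_k$ occupies an interval of time, so the last term is at most $(N+1)E/\rho$. The claimed bound thus holds on average over the orders, and hence for one of them.
\end{proof}

The rate in Theorem~\ref{thm:upper} is also optimal, even when only the final deficit is charged and all demand is known.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $6\le K\le T$, $\alpha=1/2$ and $\rho=1/16$. For every learner there is a fixed sequence, with known loads, known rewards and zero costs, on which
\[
W-\E\,\Rew+8\,\E V^{\rm end}\ge\frac{K^{2/5}T^{3/5}}{3600}.
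\]
\end{theorem}
\begin{proof}
\emph{Construction.} Let $N=\lceil(T/K)^{1/5}\rceil$, $H=\lfloor T/N\rfloor$ and $\Delta=(10N)^{-2}$. Use $N$ blocks of $H$ rounds with unit load, so that $Q=NH\ge T/2$. Any remaining rounds have zero load and are ignored. Besides the null model, there is a fallback with reward $0$ and $k=K-2$ large models with reward $1$.

Each block has a state $s\in[1/2,4/5]$, which can be read as spare capacity. On-time outcomes are Bernoulli, with
\[
g(\fb)=\frac{s^2}4,\qquad g(a)=-\frac{s(1-s)}4\quad\text{for large }a.
\]
At the price $\lambda(s)=4/s$, all these models have $r+\lambda(s)g=s$, and the null model has less.

Block $n$ is either \emph{normal}, with state $s_n=\frac35+\frac n{5N}$, or \emph{overloaded}, with state $\frac12$. Draw large models $a^*_1,\dots,a^*_N$ independently and uniformly. If block $n$ is normal, the slack of $a_n^*$ in that block is raised by $\Delta/4$.

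Block $1$ is normal and overload is permanent. A normal block $n$ is followed by a normal block with probability $(8-\lambda(s_n))/(8-\lambda(s_{n+1}))$, independently of everything else. As $\lambda(\frac12)=8$, the price of the current block is a martingale. All blocks are normal with probability at least $(8-\frac{20}3)/(8-5)=\frac49$. Let $s(t)$ be the state in round $t$ and $T'$ the number of normal rounds. Then $\E T'\ge2T/9$.

\emph{The benchmark.} Given $\lambda\ge0$, let $\theta=4/\max\{4,\lambda\}$. Let $u_\lambda$ put weight $\theta$ on $a_n^*$, where $s_n$ is the point of $\{s_1,\dots,s_N\}$ nearest to $\theta$, and the remaining weight on $\fb$. For $\lambda\ge4$ and a round with state $s$,
\[
\Lag_t(u_\lambda,\lambda)=s+\frac{(\theta-s)^2}\theta+\Delta\,\mathbf1\{u_\lambda\text{ uses the raised model of round }t\}.
\]
In a normal round, either the indicator is one or $|\theta-s|\ge1/(10N)$. In both cases the value is at least $s+\Delta$. For $\lambda<4$, the value is at least $1-s(1-s)=s+(1-s)^2\ge s+\Delta$. Lemma~\ref{lem:dual} gives
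\begin{equation}\label{eq:Wlow}
W\ge\sum_ts(t)+\Delta T'.
\end{equation}

\emph{The learner.} Let $T^*$ count the selections of a currently raised model. Each one adds $\Delta/s(t)\le5\Delta/3$ to the Lagrangian at price $\lambda(s(t))$. Thus
\[
\E\,\Rew+\E\sum_t\lambda(s(t))X_t^{(0)}\le\E\sum_ts(t)+\tfrac53\Delta\,\E T^* .
\]
By the martingale property, we may replace $\lambda(s(t))$ on the left by the price of the last block, which lies in $[0,8]$. Consequently
\begin{equation}\label{eq:Rup}
\E\,\Rew-8\,\E V^{\rm end}\le\E\sum_ts(t)+\tfrac53\Delta\,\E T^*.
\end{equation}

We bound $T^*$ as in~\cite{auer}. Condition on the history before a normal block, and compare the block with one in which no model is raised. A large model's on-time probability lies in $[0.44,0.47]$ in both cases. One selection of the raised model therefore contributes relative entropy at most $5(\Delta/4)^2$. By the chain rule, Pinsker's inequality and averaging over the $k$ candidates, the expected fraction of the block spent on the raised model is at most
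\[
\frac1k+\Delta\sqrt{\frac{5H}{32k}}\le\frac14+\frac1{200}\le\frac3{10}.
\]
Here we used $H/k\le\frac32N^4$. So $\E T^*\le\frac3{10}\E T'$, and \eqref{eq:Wlow} and~\eqref{eq:Rup} give
\[
\E\big[W-\Rew+8V^{\rm end}\big]\ge\frac\Delta2\,\E T'\ge\frac{\Delta T}9 .
\]
Finally $\Delta\ge(K/T)^{2/5}/400$, and some sequence is at least as bad as the average.
\end{proof}

We now return to the static benchmark $\OPT$. Let $\beta=1-\alpha$ be the permitted miss rate, and suppose that $g_t(\fb)\ge\rho_0$ for all $t$, where $0<\rho_0\le\beta$. The algorithm need not know $\rho_0$. Define
\[
\psi=1-\frac{\beta}{(\sqrt\beta+\sqrt{\rho_0})^2}.
\]
A fallback that is never late has $\rho_0=\beta$ and $\psi=3/4$. One that uses half the permitted misses still has $\psi>0.65$.

\begin{theorem}[Optimal Competitive Ratio]\label{thm:ratio}
Let $G=Q\,r(\fb)+\psi\big(\OPT-Q\,r(\fb)\big)$.

(a) We have $W\ge G$. With $\gamma=(KT)^{-1/2}$ and probability at least $1-\delta$, PAIR satisfies the violation bounds of Theorem~\ref{thm:upper} and
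\[
\Rew\ge G-O\Big(\frac\iota\rho\big(\sqrt{KT}+d\sqrt T\big)\Big).
\]
If $z_t$ does not depend on $t$, the same bound holds with $\OPT$ in place of $G$.

(b) Fix $\alpha\ge1/2$, $\rho_0\in(0,\beta]$ and $\varepsilon\in(0,1/2]$. Consider a learner that knows all loads in advance and has at least one of the following properties:
\begin{itemize}
\item[(i)] $\E V^{\rm pre}=o(T)$ on all instances;
\item[(ii)] $\OPT-\E\,\Rew\le o(T)$ and $\E V^{\rm end}=o(T)$ whenever latency is constant.
\end{itemize}
There are instances with four models, $r(\fb)=0$, $\OPT=Q\ge T/2$, and on-time probabilities that are nonincreasing functions of the load, on which
\[
\E\,\Rew\le(\psi+\varepsilon)\OPT+o(T).
\]
\end{theorem}
\begin{proof}
Put $\theta=\sqrt{\rho_0}/(\sqrt\beta+\sqrt{\rho_0})$. Then $\psi=2\theta-\theta^2$ and $\theta^2\beta/\rho_0=1-\psi$.

(a) Let $u^*$ attain $\OPT$. Set $D=r(u^*)-r(\fb)\ge0$ and $\lambda_0=\theta^2D/\rho_0$, and define
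\[
u_\lambda=u^*\quad(\lambda\le\lambda_0),\qquad
u_\lambda=\frac{\lambda_0}\lambda u^*+\Big(1-\frac{\lambda_0}\lambda\Big)\fb\quad(\lambda>\lambda_0).
\]
For $\lambda\le\lambda_0$, the bound $g_t(u^*)\le\beta$ gives
\[
r(u_\lambda)+\lambda g_t(u_\lambda)\ge r(\fb)+D-\lambda_0\beta+\lambda_0g_t(u^*)=r(\fb)+\psi D+\lambda_0g_t(u^*).
\]
For $\lambda>\lambda_0$, the arithmetic--geometric mean inequality gives
\begin{align*}
r(u_\lambda)+\lambda g_t(u_\lambda)&\ge r(\fb)+\frac{\lambda_0D}\lambda+(\lambda-\lambda_0)\rho_0+\lambda_0g_t(u^*)\\
&\ge r(\fb)+(2\theta-\theta^2)D+\lambda_0g_t(u^*).
\end{align*}
So $\phi_t=q_t\big(r(\fb)+\psi D+\lambda_0g_t(u^*)\big)$ is securable. Its sum is at least $G$, because $u^*$ meets the SLA over the whole horizon. Hence $W\ge G$.

The product $\lambda u_\lambda$ is affine on each side of $\lambda_0$. Thus $v(j)=u_{\eta j}$ is a rule with two pieces and $\val(v)\ge G$, and Lemma~\ref{lem:master} applies. Under constant latency, the constant rule $u^*$ has value at least $\OPT$.

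(b) All costs are zero. A heavy phase with $q_t=1$ is followed by a light phase with $q_t=1/2$. Make the heavy phase as long as possible subject to carrying at most a fraction $1-\theta$ of the load. It then carries $(1-\theta)Q-O(1)$. Besides the null model, the pool is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & fallback & medium & large\\\hline
reward & $0$ & $\theta+\varepsilon$ & $1$\\
slack at heavy load & $\rho_0$ & $0$ & $-\sqrt{\rho_0\beta}$\\
slack at light load & $\beta$ & $\beta$ & $\beta$
\end{tabular}
\end{center}
These slacks define valid probabilities since $\sqrt{\rho_0\beta}\le\beta\le\alpha$. As $(1-\theta)\sqrt{\rho_0\beta}=\theta\beta$, the large model meets the SLA overall, and $\OPT=Q$.

At heavy load and price $\lambda=\theta/\rho_0$, the quantity $r+\lambda g$ equals $\theta+\varepsilon$ for the medium model and is at most $\theta$ for the others. Under (i), the expected reward in the heavy phase is therefore at most $(\theta+\varepsilon)(1-\theta)Q+o(T)$.

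Under (ii), consider the instance with the same loads in which the heavy-load slacks apply throughout. Its optimum is $(\theta+\varepsilon)Q$. If $Q'$ is the load not served by the medium model there, then
\[
\varepsilon\,\E Q'\le(\theta+\varepsilon)Q-\E\,\Rew+\lambda\,\E V^{\rm end}\le o(T).
\]
The two instances coincide during the heavy phase, so the same bound on the heavy-phase reward follows.

The light phase contributes at most $\theta Q+O(1)$. Since $\theta(1-\theta)+\theta=\psi$, the claim follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:value} show that, once the spending rate is set, knowing the load histogram and all latency profiles does not raise the guarantee beyond lower-order terms. Forecasts of \emph{when} congestion occurs can raise it, and their value has the same description. Suppose that a label $\sigma_t\in\{1,\dots,S\}$, such as a quantized prediction of $q_t$, is shown before each selection. Let $W^\sigma$ be the sum, over the labels, of the worst-order value of the rounds with that label. By~\eqref{eq:W}, $W^\sigma\ge W$ however inaccurate the labels are.

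\begin{corollary}[Value of Per-Round Forecasts]
If $SK\le T$, a variant of PAIR satisfies the bounds of Theorem~\ref{thm:upper} with $W^\sigma$ in place of $W$ and $SK$ in place of $K$. Theorem~\ref{thm:value} holds for orders of the triples $(q_t,z_t,\sigma_t)$, with $W^\sigma$ in place of $W$ and $3SN$ in place of $3N$.
\end{corollary}
\begin{proof}
Use one copy of each specialist per label, awake only when that label is shown. The proofs of Lemmas~\ref{lem:regret} and~\ref{lem:master} then allow a separate rule for each label, with $P$ the total number of pieces. Apply Lemma~\ref{lem:pieces} to each label, so that $P=6SN$. Take $N=\lceil(T/(SK))^{1/5}\rceil$ and $\gamma=S^{2/5}K^{-3/5}T^{-2/5}$.

For the converse, form the groups within each label. There are at most $S(N+1)$ of them. The label is constant in each group, so it reveals nothing about the order inside the group. The rest of the proof is unchanged.
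\end{proof}

\textbf{Remark:} Theorems~\ref{thm:upper} and~\ref{thm:ratio} use different learning rates. The single choice $\gamma=(KT)^{-1/2}$ gives Theorem~\ref{thm:ratio}(a) together with regret $\widetilde O(K^{1/3}T^{2/3})$ against $W$, by taking $N=\lceil(T/K)^{1/6}\rceil$.

Lemmas~\ref{lem:dual}, \ref{lem:regret} and~\ref{lem:master} remain valid if the mean rewards also vary arbitrarily and $F$ is defined with these means. In that case, a rule that is constant on $N$ equal ranges of prices loses $O(1/(\rho N))$ per task. With $\gamma=K^{-2/3}T^{-1/3}$, PAIR then has regret $\widetilde O(K^{1/3}T^{2/3})$ against $W$. Our proofs of the exponent $3/5$ and of the constant ratio both use the fact that accuracy does not depend on the load.

\section{Conclusion}
We studied LLM selection when latency varies arbitrarily with congestion. The worst-order value is the reward that can be guaranteed under a continuously enforced SLA and paced spending, and the minimax regret for learning it is $\widetilde\Theta(K^{2/5}T^{3/5})$. With a fallback that is never late, congestion costs at most a quarter of the accuracy gain of the best static mixture, and this constant is tight for learners that are optimal under constant latency.

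Our results assume a known fallback and a single load-dependent SLA. Three questions remain open: the optimal rate with several such SLAs, whether one algorithm can attain both the $T^{3/5}$ and the $\sqrt T$ guarantees, and the best ratio for learners with neither property in Theorem~\ref{thm:ratio}(b).

\end{document}
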